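\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Private Learning Can Be Easier than Online Learning: \\ Tight Limits on Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a regret can be deduced from a pure differentially private learner. Gonen, Hazan and Moran \cite{GHM} observed that running Multiplicative Weights on outputs of such a learner gives regret about $T^{2/3}$. For realizable binary classification they improved this to $O(\log T)$ by boosting.

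We show that their first bound is optimal as soon as the experts may toss coins. There is a class of randomized binary experts that is efficiently $\epsilon$-privately learnable at the same rate as a class of two experts, up to one logarithm, and yet forces regret $\Omega(T^{2/3})$ on every online learner. Another class has excess risk $O(1/\sqrt n)$ at constant $\epsilon$ and minimax regret $\Theta(T^{3/4})$. For general bounded losses and every regular private rate, we find the worst possible regret up to a constant factor, in the agnostic and the realizable settings, and also for reductions with a limited oracle budget.
\end{abstract}

\section{Introduction}

Learning with \emph{pure differential privacy} is usually regarded as a harder task than \emph{online learning}. For binary classifiers this is a theorem. If $m_0$ examples suffice to learn a class privately to constant accuracy, then its Littlestone dimension is $O(m_0)$ \cite{FX}, and so its minimax regret is $O(\sqrt{m_0T})$ \cite{ABDMNY}. Gonen, Hazan and Moran \cite{GHM} gave a constructive version: using the private learner only as an oracle, they make $O(m_0\log T)$ expected mistakes on realizable sequences.

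Their starting point works for any bounded loss. Run the private learner many times on a dummy sample, treat the outputs as experts, and apply Multiplicative Weights. We call this the \emph{sampling reduction}. If $\exp(1/\alpha)$ runs are likely to produce an $\alpha$-optimal expert, then the regret is about
\begin{equation}\label{eq:warmup}
\alpha T+\sqrt{T/\alpha},
\end{equation}
which is $T^{2/3}$ for the best $\alpha$. In \cite{GHM} this is only a warm-up. The bound is weak, the number of experts is exponential, and boosting removes both defects. Boosting, however, takes majority votes of binary predictions. This leaves a question:
\begin{center}
\emph{Beyond deterministic binary classifiers, can the sampling reduction be improved?}
\end{center}
We show that in general it cannot. Its regret is optimal at every regular private learning rate, and its exponential number of oracle calls is necessary. In particular, pure private learning can be polynomially \emph{easier} than online learning.

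\subsection{Main results}

We say that a learning problem has \emph{privacy cost} $r$ if $\epsilon$-private learners with $n$ examples achieve expected excess risk
\[
O\bigl(1/\sqrt n+r(\epsilon n)\bigr).
\]
A class of two experts has privacy cost $r(k)=1/k$. We consider \emph{regular} functions $r$, which range from $(1+\ln k)/k$ to arbitrarily slowly decaying ones. Section~\ref{sec:pre} has the formal definitions. Put
\[
V_r(T)=\min_{k\ge1}\bigl\{T\,r(k)+\sqrt{Tk}\bigr\},\qquad
U_r(T)=\min_{k\ge1}\bigl\{T\,r(k)+k\bigr\}.
\]
The sampling reduction gives regret $O(V_r(T))$ for every problem with privacy cost $r$. This is the general form of \eqref{eq:warmup}. Our main result is a matching example, which applies to online learners of unlimited computational power.

\begin{thm}\label{thm:main}
For every regular $r$ there is a class of randomized binary experts that has privacy cost $r$ under the zero-one loss, and on which every online learner has expected regret at least $V_r(T)/8$, for every $T$. The private learner is efficient.
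\end{thm}

For instance, take $r(k)=k^{-1/2}$ and $\epsilon=0.1$. Then $O(1/\alpha^2)$ examples suffice to privately reach excess risk $\alpha$, while average regret $\alpha$ requires $\Theta(1/\alpha^4)$ rounds. As in \cite{GHM}, private learners may be improper, and this one is.

\paragraph{The realizable setting.}
The theorem of \cite{GHM} concerns realizable sequences, so one may hope that its logarithmic bound extends to other losses under that assumption. On such sequences the sampling reduction gives $O(U_r(T))$, and this too is optimal.

\begin{thm}\label{thm:realizable}
For every regular $r$ there is a problem with losses in $[0,1]$ and privacy cost $r$ on which every online learner has expected loss at least $U_r(T)/10$ on some realizable sequence, for every $T$. The private learner is efficient and proper.
\end{thm}

\paragraph{Efficient reductions.}
A black-box reduction has \emph{budget} $Q$ if it passes at most $Q$ examples in total to the private learner. The budget is a lower bound on its running time.

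\begin{thm}\label{thm:budget}
Let $r$ be regular, $T\ge2$ and $Q\ge T^2$. Over problems with privacy cost $r$, the best worst-case expected regret of a black-box reduction with budget $Q$ is
\[
\Theta\bigl(V_r(T)+T\,r(\ln Q)\bigr)
\quad\text{and}\quad
\Theta\bigl(U_r(T)+T\,r(\ln Q)\bigr)
\]
in the agnostic and the realizable setting, respectively. The sampling reduction attains both bounds.
\end{thm}

The upper bounds in Theorem~\ref{thm:budget} follow the argument of \cite{GHM} and hold against adaptive adversaries. Our contribution is the lower bounds, which use oblivious ones. The table lists some cases. Every entry is tight up to a constant factor.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
privacy cost $r(k)$ & agnostic & realizable & budget $\mathrm{poly}(T)$\\ \hline
$(1+\ln k)/k$ & $T^{2/3}\ln^{1/3}T$ & $\sqrt{T\ln T}$ & $T\ln\ln T/\ln T$\\
$k^{-1/2}$ & $T^{3/4}$ & $T^{2/3}$ & $T/\sqrt{\ln T}$\\
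$k^{-a}$, $0<a<1$ & $T^{(1+a)/(1+2a)}$ & $T^{1/(1+a)}$ & $T/\ln^aT$
\end{tabular}
\end{center}

\paragraph{Proof overview.}
Consider Theorem~\ref{thm:main} with $r(k)=k^{-1/2}$ and constant $\epsilon$. Instances are the nodes of the infinite binary tree, and an expert is a path from the root. At its $j$-th node the expert predicts the next turn of the path with a small bias $\theta_j\approx j^{-1/4}$. Off its path it tosses a fair coin. An adversary who walks down the tree at random forces regret about $\sum_{j\le T}\theta_j\approx T^{3/4}$.

The private learner exploits the small bias twice. First, it does not have to name a path. It suffices to output a random function whose \emph{mean} is the desired expert. For a path of length $j$, such a function carries about $\sum_{i\le j}\theta_i^2\approx\sqrt j$ bits rather than $j$ bits. Second, every instance in the sample reveals all of its ancestors. So the learner can afford to follow a path to depth $j$ whenever about $\sqrt j$ examples lie below that point. If fewer do, it stops, and it loses only $\theta_j$ on each abandoned example. The total loss is about $j^{-1/4}\min\{\sqrt j,n\}\le\sqrt n$.

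The main difficulty is to do this with \emph{pure} privacy, since the set of paths under consideration depends on the sample. We give each path a penalty for having too few examples below it. A path that appears or disappears when one example changes then has a prefix with a much higher score. Its probability is so small that it can be hidden by occasionally outputting a random function that ignores the data.

The same algorithm handles the other two theorems. In Theorem~\ref{thm:realizable}, the small quantity is the price of abstaining. In Theorem~\ref{thm:budget}, the path is known to the oracle and hidden from the reduction.

\subsection{Related work}

\paragraph{From private to online learning.}
The sampling reduction of \cite{GHM} builds on the probabilistic representations of Beimel, Nissim and Stemmer \cite{BNS}. Jung, Kim and Tewari \cite{JKT} showed that private learnability implies online learnability in multiclass classification and in regression. Arunachalam, Quek and Smolin \cite{AQS} extended the bound of \cite{FX} to real-valued classes, using the sequential fat-shattering dimension. Their learner must approximate the values of the target function, whereas ours only has to match its loss on binary labels. Abernethy et al.\ \cite{AJLMT} derive regret bounds for general losses from privacy-like stability, given a bound on the regret of the algorithm with one step of lookahead. Our examples show that privacy and statistical accuracy alone do not give $\sqrt T$ regret.

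\paragraph{Separations.}
Feldman and Xiao \cite{FX} showed that pure private learning can need many more examples than online learning, and recent lower bounds for approximate privacy \cite{ST,RG} point in the same direction. The closest work in our direction is by Bun \cite{Bun}. Assuming one-way functions, he showed that Blum's class of one-way sequences \cite{Blum} has an efficient private learner and no efficient online learner. That separation is computational, while Theorems~\ref{thm:main} and~\ref{thm:realizable} are information-theoretic. The term $T\,r(\ln Q)$ in Theorem~\ref{thm:budget} comes from a rescaled oracle version of the Blum--Bun idea.

\paragraph{Tools.}
Our learner is built around the exponential mechanism \cite{MT}. Restricting it to candidates supported by the data recalls the choosing mechanism of \cite{BNS2}, which is only approximately private. Mixing in a fixed distribution to obtain pure privacy is a folklore device. The idea that one example reveals many others also underlies the learners in \cite{Blum,Bun}. The fact that a $\theta$-correlated copy of $j$ bits costs about $\theta^2j$ bits is familiar from random access codes \cite{ANTV}.

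\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{Learning problems}

A \emph{problem} consists of a set $\cF$ of actions, a class $\cH\subseteq\cF$ of experts, a set $\cZ$ of examples, and a loss $\ell:\cF\times\cZ\to[0,1]$. For a distribution $\cD$ on $\cZ$ let $L_\cD(h)=\E_{z\sim\cD}\,\ell(h,z)$. The \emph{excess risk} of $h$ is $L_\cD(h)-\inf_{f\in\cH}L_\cD(f)$. For a distribution $\mu$ on $\cF$ we write $\ell(\mu,z)=\E_{h\sim\mu}\,\ell(h,z)$. All distributions in our constructions are discrete.

In \emph{classification with randomized experts}, $\cZ=\cX\times\{\pm1\}$ and $\cF=[-1,1]^\cX$. On instance $x$, the action $h$ predicts a random sign with mean $h(x)$. Its expected zero-one loss is
\begin{equation}\label{eq:loss}
\ell(h,(x,y))=\tfrac12\bigl(1-y\,h(x)\bigr).
\end{equation}

\subsection{Differentially private learning}

A learner is a randomized map $\cA:\cZ^n\to\cF$. It is \emph{proper} if its outputs lie in $\cH$. It is \emph{$\epsilon$-private} if $\Pr[\cA(S)\in E]\le e^\epsilon\Pr[\cA(S')\in E]$ for all events $E$ and all samples $S,S'$ that differ in one entry.

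\begin{defn}\textbf{(Regular function)}
A function $r:[1,\infty)\to(0,1]$ is regular if $r(1)=1$, $r$ is nonincreasing, $k\,r(k)$ is nondecreasing, and $k\,r(k)\ge\ln k$.
\end{defn}

Such a function is continuous and satisfies $r(k)\ge1/k$. Both $(1+\ln k)/k$ and $k^{-1/2}$ are regular. For $0<a<1$, the function $\max\{k^{-a},(1+\ln k)/k\}$ is regular and is $\Theta(k^{-a})$.

\begin{defn}\label{def:cost}\textbf{(Privacy cost)}
A problem has privacy cost $r$ if for every $n$ and every $\epsilon\in[1/n,1]$ there is an $\epsilon$-private learner $\cA_{n,\epsilon}$ whose expected excess risk on $S\sim\cD^n$ is at most $C\,(n^{-1/2}+r(\epsilon n))$, for every $\cD$.
\end{defn}

Throughout, $C$ is a fixed, sufficiently large absolute constant. We call the learners \emph{efficient} if they run in expected time $\mathrm{poly}(n)$. Here we count operations on real numbers, tosses of biased coins, and evaluations of $r$ and $V_r$ as single steps. Appendix~\ref{app:confidence} converts our guarantees to the usual high-probability form.

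\begin{lem}\label{lem:range}
Up to a constant factor in $C$, it suffices to verify Definition~\ref{def:cost} when $k=\epsilon n$ satisfies $2\le k\le n\le4k^2$.
\end{lem}
\begin{proof}
If $k<4$, any fixed action has excess risk at most $1\le4r(k)$. If $k\ge4$ and $n>4k^2$, choose $m=\lfloor k^2\rfloor$ of the examples at random without replacement. Run $\cA_{m,\epsilon'}$ on them with $\epsilon'=k/(2m)$, which is in the stated range. By amplification through subsampling \cite{BBG}, the result is private with parameter $\ln(1+\frac mn(e^{\epsilon'}-1))\le 2\epsilon'm/n=\epsilon$. Its excess risk is $O(m^{-1/2}+r(k/2))=O(r(k))$.
\end{proof}

\subsection{Online learning}

In round $t=1,\dots,T$ the learner picks $h_t\in\cF$, and the adversary simultaneously picks $z_t\in\cZ$. Both choices are then revealed. The \emph{regret} is
\[
\sum_{t=1}^T\ell(h_t,z_t)-\inf_{f\in\cH}\sum_{t=1}^T\ell(f,z_t).
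\]
A sequence is \emph{realizable} if some $f\in\cH$ has zero loss on it. An \emph{oblivious} adversary fixes the sequence beforehand, and an \emph{adaptive} one may react to earlier actions. Our lower bounds use random sequences that are independent of the learner, so by averaging they hold for some fixed sequence.

A \emph{black-box reduction} is an online learner that knows $\cF,\cZ,\ell,r$ and $T$, but has access to $\cH$ only through learners as in Definition~\ref{def:cost}. It may call any $\cA_{n,\epsilon}$ on any sample. The call costs $n$ and returns the entire output action. The total cost must not exceed the integer budget $Q$. Other computation is free.

\begin{thm}\label{thm:mw}\textbf{(Multiplicative Weights \cite[Chapter~2]{CBL})}
Consider $N$ experts with losses in $[0,1]$, the best of which has total loss $L^*$. With step size $\sqrt{8\ln N/T}$, the expected loss of Multiplicative Weights is at most $L^*+\sqrt{T\ln N/2}$. With step size $1$ it is at most $2(L^*+\ln N)$.
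\end{thm}

\section{The Constructions and their Analysis}

We first give a private learner for problems whose experts are paths in a tree. We then apply it three times: (i) to randomized experts, (ii) to a realizable game with abstention, and (iii) to a path that is hidden from the online learner.

\subsection{A private learner on trees}

Let $\cT$ be the set of finite strings over $\{\pm1\}$, with empty string $\varnothing$. We write $v\preceq u$ if $v$ is a prefix of $u$, and $v\prec u$ if it is a proper prefix. The $j$-th symbol of $u$ is $u_j$, and $u^-$ is $u$ without its last symbol.

\begin{defn}\textbf{(Tree problem)}
Let $\frac12\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. A tree problem with weights $(\gamma_j)$ has experts $\cH=\{f_u:u\in\cT\}$, not necessarily distinct. Each example $z$ has a location $v(z)\in\cT$, and the \emph{gain} $g(u,z):=\ell(f_\varnothing,z)-\ell(f_u,z)$ has the form
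\[
g(u,z)=\sum_{b=\pm1}\phi(z,b)\,\one[v(z)b\preceq u],
\qquad -1\le\phi(z,b)\le\gamma_{|v(z)|+1}.
\]
\end{defn}

At most one term of the sum is nonzero, so $|g|\le1$. If $u'\prec u$, then $g(u,z)$ and $g(u',z)$ can differ only when $u'\preceq v(z)$. Therefore
\begin{equation}\label{eq:cut}
g(u,z)-g(u',z)\le\gamma_{|u'|+1}\,\one[u'\preceq v(z)].
\end{equation}
For a sample $S=(z_1,\dots,z_n)$ define the total gain and the subtree count
\[
G_S(u)=\sum_{i}g(u,z_i),\qquad c_S(v)=|\{i:v\preceq v(z_i)\}|.
\]
The learner takes as parameters a depth $J\ge1$, numbers $0\le B_1\le\dots\le B_J$, and distributions $P$ and $(\mu_u)_{|u|\le J}$ on $\cF$. They do not depend on the sample, and they must satisfy
\begin{align}
\mu_u&\le e^{B_{|u|}}P &&\text{for }1\le|u|\le J,\label{eq:dom}\\
\ell(\mu_u,z)&\le\ell(f_u,z)+1/n &&\text{for }|u|\le J\text{ and all }z.\label{eq:sim}
\end{align}
Thus $\mu_u$ is a substitute for $f_u$, and $B_{|u|}$ bounds the information that it reveals.

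\begin{algorithm}[ht]
\caption{Private learner for a tree problem}\label{alg:tree}
\begin{algorithmic}
\State \textbf{Set:} $\lambda=\epsilon/8$ and $\tau_j=2+\frac2\lambda\bigl(B_j+\ln\frac{2nJ}{\lambda}\bigr)$ for $j\le J$.
\State \textbf{Candidates:} $K_S=\{\varnothing\}\cup\{u:1\le|u|\le J,\ c_S(u^-)\ge1\}$.
\State \textbf{Scores:} $q_S(\varnothing)=0$, and otherwise $q_S(u)=G_S(u)-\max\{0,\tau_{|u|}-c_S(u^-)\}$.
\State Draw $\hat u\in K_S$ with probability $p_S(\hat u)$ proportional to $\exp(\lambda q_S(\hat u))$.
\State With probability $1/n$ output $h\sim P$. Otherwise output $h\sim\mu_{\hat u}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:tree}
Let $n\ge2$ and $\epsilon\in[1/n,1]$. Algorithm~\ref{alg:tree} is $\epsilon$-private. For every $\cD$, both its output $h$ and the expert $f_{\hat u}$ have expected excess risk
\[
O\left(\frac1{\sqrt n}+\gamma_{J+1}+\frac{\ln(nJ)+\max_{j\le J}\gamma_jB_j}{\epsilon n}\right).
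\]
\end{lem}
\begin{proof}
Call a candidate $u$ \emph{supported} if $q_S(u)=G_S(u)$. The empty string is supported. For any $u\in\cT$, let $\bar u$ be its longest prefix that is a supported candidate. Suppose that $\bar u\ne u$, and let $j=|\bar u|+1$. If $j\le J$ then $c_S(\bar u)<\tau_j$, since otherwise the prefix of $u$ of length $j$ would be a supported candidate. Summing \eqref{eq:cut} over the sample gives
\begin{equation}\label{eq:trunc}
G_S(u)-q_S(\bar u)\le
\begin{cases}
\gamma_j\tau_j&\text{if }j\le J,\\
n\gamma_{J+1}&\text{if }j=J+1.
\end{cases}
\end{equation}
We use this inequality for both privacy and accuracy.

\emph{Privacy.} Let $S,S'$ differ in one entry, and let $u\in K_S\setminus K_{S'}$. Then $c_S(u^-)=1$, and $u^-$ is a prefix of the location of the replaced example. So there are at most $2J$ such strings. Each has penalty $\tau_{|u|}-1>0$, and hence $\bar u\ne u$. Since $\gamma_j\le\frac12$ and $\tau_j$ is nondecreasing, \eqref{eq:trunc} yields
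\[
q_S(u)-q_S(\bar u)\le\tfrac12\tau_{|u|}-(\tau_{|u|}-1)=1-\tfrac12\tau_{|u|}.
\]
It follows that
\[
p_S(u)\le\exp\bigl(\lambda(1-\tfrac12\tau_{|u|})\bigr)=e^{-B_{|u|}}\frac{\lambda}{2nJ}.
\]
Together with \eqref{eq:dom}, this gives
\begin{equation}\label{eq:new}
\sum_{u\in K_S\setminus K_{S'}}p_S(u)\le\lambda,
\qquad
\sum_{u\in K_S\setminus K_{S'}}p_S(u)\,\mu_u\le\frac\lambda nP.
\end{equation}
The same bounds hold with $S$ and $S'$ exchanged.

On $K_S\cap K_{S'}$ the two scores differ by at most $3$. Let $W_S=\sum_{u\in K_S}e^{\lambda q_S(u)}$. The first bound in \eqref{eq:new}, applied to $S'$, shows that $W_S\ge e^{-3\lambda}(1-\lambda)W_{S'}$. So every common candidate satisfies
\[
p_S(u)\le\frac{e^{6\lambda}}{1-\lambda}\,p_{S'}(u)\le e^{\epsilon}p_{S'}(u).
\]
Let $M_S$ be the law of the output on $S$. By the second bound in \eqref{eq:new},
\begin{align*}
M_S&=\frac1nP+\Bigl(1-\frac1n\Bigr)\sum_{u\in K_S}p_S(u)\mu_u\\
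&\le\frac{1+\lambda}nP+e^\epsilon\Bigl(1-\frac1n\Bigr)\sum_{u\in K_S\cap K_{S'}}p_{S'}(u)\mu_u
\;\le\; e^\epsilon M_{S'}.
\end{align*}

\emph{Accuracy.} There are at most $2nJ+1$ candidates. The sum of $\lambda\,\E_{\hat u}q_S(\hat u)$ and the entropy of $p_S$ equals $\ln W_S$, which is at least $\lambda\max_{K_S}q_S$. Using $G_S\ge q_S$ and then \eqref{eq:trunc}, we get
\begin{align*}
\E_{\hat u}\,G_S(\hat u)
&\ge\max_{u\in K_S}q_S(u)-\frac{\ln(2nJ+1)}\lambda\\
&\ge\sup_{u\in\cT}G_S(u)-n\gamma_{J+1}-\max_{j\le J}\gamma_j\tau_j-\frac{\ln(2nJ+1)}\lambda.
\end{align*}
Here $\gamma_j\tau_j=O((\gamma_jB_j+\ln(nJ))/\epsilon)$, because $1/\lambda\le8n$.

It remains to pass from the sample to $\cD$. The sets $\{w:w\preceq u\}$, for $u\in\cT$, have VC dimension one. Indeed, if two strings lie in one such set then they are comparable, and no set contains the longer without the shorter. By the standard chaining bound for VC classes, these sets have Rademacher complexity $O(n^{-1/2})$ on any $n$ points. By the contraction principle, multiplying the coordinates by $\phi(z_i,b)\in[-1,1]$ does not increase it. Summing over $b=\pm1$ and symmetrizing (see \cite[Chapters~11 and~13]{BLM} for these three facts),
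\[
\E_S\sup_{u\in\cT}\Bigl|\tfrac1nG_S(u)-\E_{z\sim\cD}\,g(u,z)\Bigr|=O(n^{-1/2}).
\]
This proves the bound for $f_{\hat u}$. By \eqref{eq:sim}, the last step of the algorithm adds at most $2/n$.
\end{proof}

Note that $\hat u$ itself is not private and is never released.

\subsection{Randomized experts}

Fix a regular $r$, and let
\[
\theta_j=\frac{V_r(j)}{4j}=\frac14\min_{k\ge1}\Bigl\{r(k)+\sqrt{k/j}\Bigr\},
\qquad I_j=\sum_{i=1}^j\theta_i^2.
\]
The sequence $\theta_j$ is nonincreasing and at most $\frac12$. Take $\cX=\cT$ and the loss \eqref{eq:loss}. For $u\in\cT$ define
\[
f_u(v)=\begin{cases}\theta_{|v|+1}\,u_{|v|+1}&\text{if }v\prec u,\\0&\text{otherwise.}\end{cases}
\]
This is a tree problem with weights $\gamma_j=\theta_j/2$. The example $(v,y)$ has location $v$, and $\phi((v,y),b)=yb\,\theta_{|v|+1}/2$.

The next lemma shows that $f_u$ can be imitated at a cost of about $I_{|u|}$, rather than $|u|$.

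\begin{lem}\label{lem:noisy}
For all $n\ge2$ and $J\ge1$ there are distributions $P$ and $\mu_u$ that satisfy \eqref{eq:dom} and \eqref{eq:sim} with $B_j=2I_j+\ln(2n)$. They can be sampled in expected time $\mathrm{poly}(J)$.
\end{lem}
\begin{proof}
Identify the strings of length less than $J$ with distinct elements of a field of size $2^J$, and let $\chi$ map a field element to its first bit, written as $\pm1$. For a polynomial $\pi$ over this field, put $h_\pi(v)=\chi(\pi(v))$ if $|v|<J$, and $h_\pi(v)=0$ otherwise. Let $P$ be the law of $h_\pi$ for a uniformly random $\pi$ of degree at most $J+3$. Under $P$, the values at strings of length less than $J$ are $(J+4)$-wise independent uniform signs.

Set $\mu_\varnothing=P$. For $1\le j=|u|\le J$ define
\[
\nu_u(h)=P(h)\prod_{v\prec u}\bigl(1+f_u(v)h(v)\bigr).
\]
The product has at most $J$ factors. Hence $\nu_u$ is a probability distribution, the values $(h(v))_{v\prec u}$ are independent under it, and $\E_{\nu_u}h(v)=f_u(v)$ for every $v\in\cT$. The loss is affine in $h$, so $\ell(\nu_u,z)=\ell(f_u,z)$ for all $z$.

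Let $\sigma(h)=\sum_{v\prec u}f_u(v)h(v)$. Then $\nu_u(h)\le e^{\sigma(h)}P(h)$ and $\E_{\nu_u}\sigma=I_j$. By Hoeffding's inequality,
\[
\nu_u\bigl\{\sigma>2I_j+\ln n\bigr\}\le\exp\Bigl(-\frac{(I_j+\ln n)^2}{2I_j}\Bigr)\le\frac1n.
\]
Let $\mu_u$ be $\nu_u$ conditioned on $\sigma\le2I_j+\ln n$. Then $\mu_u\le2n\,e^{2I_j}P$, which is \eqref{eq:dom}. Its total variation distance from $\nu_u$ is at most $1/n$, which gives \eqref{eq:sim}.

To sample from $\mu_u$, draw the $j$ biased signs on the path, and repeat until the condition on $\sigma$ holds. Then choose uniformly random field elements with these signs, and a uniformly random polynomial that interpolates them. Inequality \eqref{eq:dom} also holds for the laws of the polynomials themselves, so Algorithm~\ref{alg:tree} may release $\pi$ as the description of its output.
\end{proof}

\begin{lem}\label{lem:scales}
Let $k\ge2$ and $J=\lfloor k/r(k)^2\rfloor$. Then $J\le k^3$, $\theta_{J+1}\le r(k)$, and $\theta_jI_j\le3k\,r(k)$ for all $j\le J$.
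\end{lem}
\begin{proof}
Write $\alpha=r(k)$. The first claim holds because $\alpha\ge1/k$. The second holds because $\sqrt{k/(J+1)}\le\alpha$.

For $j\le J$ let $k'=k(j/J)^{1/3}$, which lies in $[1,k]$. By regularity, $r(k')\le\alpha(J/j)^{1/3}$. Since $J\ge k/(2\alpha^2)$, we also have
\[
\sqrt{k'/j}=\sqrt{k/J}\,(J/j)^{1/3}\le\sqrt2\,\alpha(J/j)^{1/3}.
\]
Thus $\theta_j\le\alpha(J/j)^{1/3}$ for all $j\le J$. Summing squares gives $I_j\le3\alpha^2J^{2/3}j^{1/3}$. Therefore $\theta_jI_j\le3\alpha^3J\le3k\alpha$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:main})}
By Lemma~\ref{lem:range} we may assume that $k=\epsilon n$ satisfies $2\le k\le n\le4k^2$. Run Algorithm~\ref{alg:tree} with the depth from Lemma~\ref{lem:scales} and the distributions from Lemma~\ref{lem:noisy}. Then $\ln(nJ)=O(\ln k)$, and Lemma~\ref{lem:tree} bounds the excess risk by
\[
O\Bigl(\frac1{\sqrt n}+r(k)+\frac{\ln k+k\,r(k)}k\Bigr)=O\Bigl(\frac1{\sqrt n}+r(k)\Bigr).
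\]
The algorithm reads at most $J\le n^3$ symbols of each instance and scores at most $2nJ+1$ candidates, so it is efficient.

For the lower bound, let $y_1,\dots,y_T$ be independent uniform signs, and let $x_t=(y_1,\dots,y_{t-1})$. Every online learner has expected loss $T/2$. The expert $f_u$ with $u=(y_1,\dots,y_T)$ has loss $\sum_t(1-\theta_t)/2$. So the expected regret is at least $T\theta_T/2=V_r(T)/8$.
\end{proof}

\subsection{A realizable game}

Let $\gamma_j=r(j)/2$. The actions and the experts are the strings themselves: $\cF=\cH=\cT$ and $f_u=u$. An example is a pair $(v,s)\in\cT\times\{-1,0,1\}$. It announces that the turn $s$ is blocked at the node $v$, where $s=0$ means that neither turn is blocked. The loss is
\[
\ell(u,(v,s))=\begin{cases}\one[u_{|v|+1}=s]&\text{if }v\prec u,\\\gamma_{|v|+1}&\text{otherwise.}\end{cases}
\]
A path through $v$ pays $1$ if it takes a blocked turn. A path that does not continue through $v$ abstains and pays a small price. This is a tree problem in which $(v,s)$ has location $v$ and $\phi((v,s),b)=\gamma_{|v|+1}-\one[b=s]$.

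\begin{proof}\textbf{(of Theorem~\ref{thm:realizable})}
Let $k=\epsilon n$ be as in Lemma~\ref{lem:range}, and let $J=\lfloor k\rfloor$. Let $P(u)=2^{-2|u|-1}$, which is a probability distribution on $\cT$, and let $\mu_u$ be the point mass at $u$. Then \eqref{eq:dom} and \eqref{eq:sim} hold with $B_j=3j$. By regularity, $\gamma_{J+1}\le r(k)$ and $\gamma_jB_j\le\frac32k\,r(k)$ for $j\le J$. Lemma~\ref{lem:tree} gives excess risk $O(n^{-1/2}+r(k))$. The learner is proper and efficient.

For the lower bound, start at $v_1=\varnothing$. In round $t$ let $j=|v_t|+1$. Draw $s_t=1$ and $s_t=-1$ with probability $\gamma_j$ each, and $s_t=0$ otherwise. Present $(v_t,s_t)$. If $s_t=0$, let $v_{t+1}=v_t$. Otherwise obtain $v_{t+1}$ by appending $-s_t$ to $v_t$. Any proper extension of $v_{T+1}$ has zero loss, so the sequence is realizable.

Given the past, every action has expected loss exactly $\gamma_j$ in round $t$, whether or not it abstains. The walk moves with probability $2\gamma_j=r(j)$. Hence every learner has expected loss $d/2$, where
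\[
d=\E|v_{T+1}|=\E\sum_{t=1}^Tr(|v_t|+1).
\]
The walk always moves in the first round, so $d\ge1$. By Markov's inequality, with probability at least $\frac12$ we have $|v_t|\le2d$ for all $t$. Thus $d\ge T\,r(2d+1)/2$, and
\[
U_r(T)\le T\,r(2d+1)+2d+1\le5d.
\]
The expected loss is therefore at least $U_r(T)/10$.
\end{proof}

\subsection{Reductions with a limited budget}

\begin{lem}\label{lem:oracle}
Let $r$ be regular, $T\ge2$ and $Q\ge T^2$. For every black-box reduction with budget $Q$ there are a problem, private learners witnessing privacy cost $r$, and a realizable sequence on which its expected loss is at least $T\,r(\ln Q)/4$.
\end{lem}
\begin{proof}
Let $\alpha=r(\ln Q)$ and $\cX=\cT\times\{1,\dots,8Q\}$. We use classification over $\cX$, with the loss \eqref{eq:loss} multiplied by $\alpha$.

\emph{The problem.} Draw $w\in\{\pm1\}^T$ and tags $\xi_1,\dots,\xi_T\in\{1,\dots,8Q\}$ uniformly and independently. Write $w_{<t}=(w_1,\dots,w_{t-1})$ and $x_t=(w_{<t},\xi_t)$. For $u\in\cT$ let $f_u(x_t)=u_t$ whenever $w_{<t}\prec u$, and let $f_u$ vanish everywhere else. The online sequence is $(x_t,w_t)_{t\le T}$, and $f_w$ has zero loss on it.

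\emph{The oracle.} Before the multiplication by $\alpha$, this is a tree problem with $\gamma_j=\frac12$ for $j\le T$ and $\gamma_j=0$ for $j>T$. The example $(x_t,y)$ has location $w_{<t}$ and $\phi=yb/2$. All other examples have location $\varnothing$ and $\phi=0$.

Let $F=\{w_{<t}b:t\le T,\ b=\pm1\}$. For $u\neq\varnothing$ we have $f_u=f_{u'}$, where $u'$ is the longest prefix of $u$ in $F$. Let $P$ return $f_u$ for a uniform $u\in F$ with probability $1/(8Q)$, and $f_\varnothing$ otherwise. Let $\mu_u$ be the point mass at $f_u$. Then \eqref{eq:dom} and \eqref{eq:sim} hold with $J=T$ and $B_j=\ln(16TQ)$.

The oracle runs Algorithm~\ref{alg:tree} on the unscaled problem. Outside the range of Lemma~\ref{lem:range} it subsamples or returns $f_\varnothing$, as in the proof of that lemma. Inside the range, if $k=\epsilon n\ge\ln Q$, its excess risk under the scaled loss is
\[
\alpha\cdot O\Bigl(\frac1{\sqrt n}+\frac{\ln k+\ln Q}k\Bigr)=O\Bigl(\frac1{\sqrt n}+r(k)\Bigr),
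\]
because $\alpha\ln Q\le k\,r(k)$. If $k<\ln Q$, every action has excess risk at most $\alpha\le r(k)$. So for every choice of $w$ and the tags, the oracle witnesses privacy cost $r$.

\emph{The lower bound.} We reveal $x_t$ at the start of round $t$, before any calls of that round, which can only help the reduction. Define a \emph{blind} oracle as follows. In round $t$ it runs the same procedure, but it gives location $\varnothing$ and $\phi=0$ to all examples with instances outside $\{x_1,\dots,x_t\}$, and it replaces $P$ by the point mass at $f_\varnothing$.

Its nonempty candidates $u$ are children of prefixes of $w_{<t}$. For these, $f_u$ vanishes outside $\{x_1,\dots,x_t\}$ and is determined by $x_1,\dots,x_t$. So the blind oracle uses nothing that has not been revealed. Against it, the action in round $t$ is independent of $w_t$, and the expected total loss is $\alpha T/2$.

Couple the runs with the true and the blind oracle by using the same coins. They agree unless one of two events occurs.
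\begin{itemize}
\item Some call draws from the part of $P$ that has weight $1/(8Q)$. There are at most $Q$ calls, so this has probability at most $1/8$.
\item In the blind run, a call in some round $t$ contains an instance $x_s$ with $s>t$. An instance $(v,\xi)$ can equal $x_s$ only for $s=|v|+1$, and $\xi_s$ is independent of the blind run before round $s$. At most $Q$ instances are submitted, so this also has probability at most $1/8$.
\end{itemize}
The total loss lies in $[0,\alpha T]$. Hence its expectation with the true oracle is at least $\alpha T/2-\alpha T/4$. By averaging, the same holds for some fixed $w$ and tags.
\end{proof}

The matching upper bound is the sampling reduction of \cite{GHM}, stated in our notation. Its proof is in Appendix~\ref{app:sampling}.

\begin{lem}\label{lem:sampling}
For every regular $r$ and $k\ge1$, there is a black-box reduction of total cost at most $Te^{4k}$ with expected regret $O(T\,r(k)+\sqrt{Tk})$ on every problem with privacy cost $r$. With a different step size, its expected loss on realizable sequences is $O(T\,r(k)+k)$. Both bounds hold against adaptive adversaries.
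\end{lem}

\begin{proof}\textbf{(of Theorem~\ref{thm:budget})}
Theorems~\ref{thm:main} and~\ref{thm:realizable} give the first term of each lower bound, and Lemma~\ref{lem:oracle} gives the second. The larger of two terms is at least half of their sum.

We turn to the upper bounds. If $\ln Q<8$ then $T\,r(\ln Q)\ge T/8$, and there is nothing to prove. Otherwise let $k^*$ attain the minimum in $V_r(T)$, or in $U_r(T)$ in the realizable case. Apply Lemma~\ref{lem:sampling} with $k=\min\{k^*,\frac18\ln Q\}$. The total cost is at most $T\sqrt Q\le Q$. The bounds follow from $k\le k^*$ and $r(k)\le r(k^*)+8r(\ln Q)$.
\end{proof}

\section{Discussion}

For deterministic binary classifiers, a private learner of constant accuracy already yields $\sqrt T$ regret. For general losses the whole private learning curve matters, and in the worst case the sampling reduction extracts all that the curve implies. Two questions remain.
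\begin{itemize}
\item Our fastest rate is $r(k)=(1+\ln k)/k$. Is there a class of randomized experts with privacy cost exactly $1/k$ and regret $\Omega(T^{2/3})$?
\item Theorem~\ref{thm:main} depends on experts whose losses are fractional. Can the same regret be forced in a game in which every loss is $0$ or $1$?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Let $n=\lceil k^2\rceil$ and $\epsilon=k/n$. Since $r(k)\ge1/k$, the learner $\cA=\cA_{n,\epsilon}$ has expected excess risk at most $\alpha:=2C\,r(k)$, and $\alpha\ge1/k$. Run $\cA$ independently $N=\lceil3k^2e^k\rceil$ times on a fixed sample $S_0$, and apply Multiplicative Weights to the outputs. This costs $Nn\le8k^4e^k\le e^{4k}$.

Fix a sequence $z_1,\dots,z_T$. Let $\cD$ be its empirical distribution, and let $L^*=\inf_{f\in\cH}L_\cD(f)$. Call $h$ \emph{good} if $L_\cD(h)\le L^*+2\alpha$. By Markov's inequality, for $S\sim\cD^n$ the output $\cA(S)$ is good with probability at least
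\[
1-\frac{L^*+\alpha}{L^*+2\alpha}\ge\frac{\alpha}{1+2\alpha}\ge\frac1{3k}.
\]
Applying privacy $n$ times shows that $\cA(S_0)$ is good with probability at least $e^{-k}/(3k)$. So the probability that none of the $N$ outputs is good is at most $e^{-k}\le r(k)$. This event adds at most $T\,r(k)$ to the expected regret. Since $\ln N=O(k)$, Theorem~\ref{thm:mw} gives both bounds for a fixed sequence.

For adaptive adversaries, follow \cite{GHM}: run $T$ independent copies of this learner, and use the $t$-th copy in round $t$. Given the past, the action in round $t$ then has a law $\pi_t$ that is a deterministic function of $z_1,\dots,z_{t-1}$. The bound for fixed sequences controls $\sum_t\ell(\pi_t,z_t)-\inf_{f\in\cH}\sum_t\ell(f,z_t)$ on every sequence, or on every realizable one in the second case. In particular it does so on the sequence that the adversary produces. Taking expectations completes the proof. \qed

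\section{High-probability guarantees}\label{app:confidence}

The learners of Theorems~\ref{thm:main} and~\ref{thm:realizable} also give private PAC learners in the usual sense. We first show that each meets its excess risk bound, up to a constant factor, with constant probability. We may assume that Algorithm~\ref{alg:tree} is run on at least $100$ examples, since otherwise the bound is trivial.

For Theorem~\ref{thm:realizable} this is Markov's inequality, because a proper learner has nonnegative excess risk. For Theorem~\ref{thm:main}, the same argument shows that with probability at least $\frac12$ the excess risk of $f_{\hat u}$ is at most twice the bound of Lemma~\ref{lem:tree}.

Fix $\hat u=u$, draw $h\sim\nu_u$ (with $\nu_\varnothing=P$), and let $X=L_\cD(h)-L_\cD(f_u)$. This is a linear combination of the centered variables $h(v)-f_u(v)$ with $|v|<J$. They are four-wise independent, because $P$ is $(J+4)$-wise independent. Each has absolute value at most $\frac32$ and variance at least $\frac34$, so its fourth moment is at most three times its squared variance. Hence $\E X^4\le3(\E X^2)^2$, and H\"older's inequality gives $\E|X|\ge\sqrt{\E X^2/3}$. Since $\E X=0$,
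\[
\tfrac12\E|X|=\E\max\{-X,0\}\le\sqrt{\E X^2\cdot\Pr[X\le0]}.
\]
Therefore $\Pr[X\le0]\ge\frac1{12}$. Given $\hat u=u$, the law of the actual output is within total variation distance $2/n$ of $\nu_u$. So the learner succeeds with probability at least $\frac1{24}-\frac2n\ge\frac1{50}$.

Now run the learner on $O(\log(1/\beta))$ disjoint samples, and select one of the outputs by the exponential mechanism on a fresh sample. This is $\epsilon$-private. For $\alpha,\beta\le\frac12$ and any $k$ with $r(k)\le\alpha$, it has excess risk $O(\alpha)$ with probability at least $1-\beta$, using
\[
O\Bigl(\Bigl(\frac1{\alpha^2}+\frac k\epsilon\Bigr)\log\frac1\beta\Bigr)
\]
examples in total.

\end{document}
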